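# Shape Restricted Smoothing Splines via a Globally Convergent Newton's Method with Nearly Linear Cost in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing splines with linear dynamics and a convex control constraint are determined by a nonsmooth equation. Shen and Lebair showed that a damped Newton's method for this equation has a subsequence converging to the solution, provided that the constraint is polyhedral, the design is regular, the penalty parameter $\lambda$ exceeds a threshold, and the step sizes stay away from zero. We remove the conditions on the design and on $\lambda$ from their theorem, and show by an example that the step size condition cannot be dropped. We then construct a smoothing Newton's method that needs none of these conditions. Under a rank condition that makes the spline unique, it converges from every admissible control, for every nonempty closed convex constraint set and every $\lambda>0$. For a fixed linear system with $\ell$ states and $n$ design points, it reaches relative accuracy $\varepsilon$ with $O\big(n(\log n)^{\ell+2}\log(n(1+1/\lambda)/\varepsilon)\big)$ exact arithmetic operations and evaluations of an integral over one design interval. The method is deterministic, and the bound is uniform in the constraint set, the design, the weights and the data.

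## 1 Introduction

A smoothing spline balances fidelity to data against the size of a derivative [21]. When this derivative is regarded as the input of a linear system, the spline becomes the solution of an optimal control problem [9]. Shape information such as monotonicity or convexity can often be expressed by confining the input to a convex set $\Omega$. The optimality conditions then involve the projection onto $\Omega$ and are no longer smooth.

Shen and Lebair [19] reduced these conditions, for general dynamics, to an equation $H(z)=0$ for the initial state. They applied a variant of Pang's damped Newton's method [18]. Their main result [19, Theorem 5.2] states that the iterates have an accumulation point that solves the equation. Besides a rank condition, it assumes that

- $\Omega$ is polyhedral and the system is observable;
- the design points and weights are regular, and $\lambda$ exceeds a threshold;
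- the step sizes produced by the algorithm are bounded away from zero.

The last assumption cannot be checked in advance, and no rate is given.

Other methods are known to converge globally. Dontchev, Qi and Qi [8] obtained global and quadratic convergence for convex cubic splines. Hinze and Vierling [11] and Wachsmuth [20] globalized semismooth Newton's methods for control constrained problems through the dual objective, with locally superlinear convergence. See also [12] for a local result in continuous time and [22] for interior point methods in function space. Global linear rates for a semismooth Newton's method are proved in [1]. These rates depend polynomially on a condition number, which is of order $1/\lambda$ here. Accelerated gradient methods [17], applied to the dual problem, have a bound of order $\lambda^{-1/2}$ passes through the data per digit of accuracy.

Logarithmic dependence on the condition number is available from robust interior point methods [5, 14, 15]. The closest result is that of Dong, Lee and Ye [7], whose randomized algorithm runs in nearly linear time on programs of small treewidth. It requires a computable self-concordant barrier for each block of variables, and its bound involves the radius of a ball inside the constraint sets. In our problem a block describes all displacements and energies that admissible controls can produce on a design interval. No explicit barrier is available for such a set in general, and its interior may be empty. The method of [6] needs no barriers and makes nearly linearly many oracle calls, but it has no nearly linear bound on its running time.

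This paper makes two contributions.

1. *The method of Shen and Lebair.* Under the rank condition, $H$ is a bi-Lipschitz homeomorphism for every $\Omega$ and $\lambda$. It follows that [19, Theorem 5.2] holds without the conditions on the design and on $\lambda$, and that the whole sequence converges linearly (Theorem 3.1). The step size assumption is essential: the algorithm can converge to a wrong point when all the other assumptions hold (Example 6.1).

2. *Global convergence at nearly linear cost.* We give a different Newton's method that converges under the rank condition alone, for every nonempty closed convex $\Omega$ and every $\lambda>0$. For a fixed system, and in the cost model of Section 2, reaching relative accuracy $\varepsilon$ costs as much as
$$O\big((\log n)^{\ell+2}\log(n(1+1/\lambda)/\varepsilon)\big)$$
evaluations of $H$ (Theorem 5.1). Up to logarithmic factors, this is the cost of reading the data. To our knowledge, no such bound was known for general dynamics and convex control constraints.

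The second result builds on several existing ideas. The states at all design points are treated as unknowns, as in multiple shooting [2]. Our smoothing is a variant of the entropic barrier of Bubeck and Eldan [4]. Controlling outdated linearizations by an exponential potential is a technique of robust interior point methods [5, 14], and representing the iterates on an elimination tree follows [7]. We add a smoothing with a fixed Gaussian reference measure, which needs no interior point and can be computed accurately enough from the integrals that define the problem. We also replace the random sketches of [7] by a deterministic rule for updating the tree.

Section 2 states the problem and the cost model. Section 3 treats the optimality conditions and the equation $H(z)=0$. The new algorithm is described in Section 4 and analyzed in Section 5. Section 6 contains the counterexample, and Section 7 concludes.

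## 2 Shape Restricted Smoothing Splines: Optimal Control Formulation and Cost Model

Let $A\in\mathbb R^{\ell\times\ell}$, $B\in\mathbb R^{\ell\times m}$ and $C\in\mathbb R^{p\times\ell}$. Let $\Omega\subseteq\mathbb R^m$ be nonempty, closed and convex, with Euclidean projector $\Pi$. A control $u\in L_2([0,1];\mathbb R^m)$ is *admissible* if $u(t)\in\Omega$ almost everywhere.

We are given design points $0=t_0<t_1<\dots<t_n=1$ with $n\ge2$, data $y_i\in\mathbb R^p$, weights $w_i>0$ with sum one, and $\lambda>0$. The problem is to minimize
$$J(u,x_0):=\sum_{i=1}^n w_i\|y_i-Cx(t_i)\|^2+\lambda\|u\|_{L_2}^2,\qquad \dot x=Ax+Bu,\quad x(0)=x_0, \tag{1}$$
over admissible $u$ and $x_0\in\mathbb R^\ell$. Throughout the paper we assume

**H.1** The matrices $Ce^{At_1},\dots,Ce^{At_n}$ have no common nonzero null vector.

Then (1) has a unique solution $(u_*,x_0^*)$ [19, Theorem 3.1]. Its output $f_*=Cx$ is the *shape restricted smoothing spline*.

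Put $b(t):=e^{-At}B$. Let $\rho_B$ and $\rho_C$ be upper bounds for the spectral norms of $b(t)$ and $Ce^{At}$ on $[0,1]$, and set
$$\kappa:=1+\rho_B^2\rho_C^2/\lambda .$$
For an admissible $u$, let $x_0(u)$ be the minimizer of $J(u,\cdot)$, and let $f_u$ be the corresponding output. By H.1, $x_0(u)$ is a continuous affine function of $u$, and $x_0(u_*)=x_0^*$. We measure the error by
$$\mathcal E(u)^2:=\sum_{i=1}^n w_i\|f_u(t_i)-f_*(t_i)\|^2+\lambda\|u-u_*\|_{L_2}^2\ \le\ \lambda\kappa\|u-u_*\|_{L_2}^2. \tag{2}$$
The inequality holds because minimizing over $x_0$ applies an orthogonal projection to the weighted residual vector. The triangle inequality gives $J(u,x_0(u))^{1/2}\le J(u_*,x_0^*)^{1/2}+\mathcal E(u)$.

The function $\psi(s):=\max_{w\in\Omega}(\langle s,w\rangle-\frac12\|w\|^2)$ is convex with gradient $\Pi$. Strong concavity of the maximand gives
$$\psi(s)-\psi(s')-\langle\Pi(s'),s-s'\rangle\ \ge\ \tfrac12\|\Pi(s)-\Pi(s')\|^2. \tag{3}$$
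For $j=0,\dots,n-1$ and $v\in\mathbb R^\ell$, define
$$\varphi_j(v):=\int_{t_j}^{t_{j+1}}\psi(b(t)^Tv)\,dt,\qquad\text{so that}\qquad \nabla\varphi_j(v)=\int_{t_j}^{t_{j+1}}b(t)\,\Pi(b(t)^Tv)\,dt .$$
Each $\varphi_j$ is convex, and its gradient is Lipschitz with constant $\rho_B^2$.

**Remark 2.1 (Cost model).** A *local evaluation* returns $\varphi_j(v)$ and $\nabla\varphi_j(v)$ for one $j$ and one $v$. Evaluating the function $H$ of [19] once takes $n$ local evaluations. We count local evaluations and exact operations on real numbers, including square roots, exponentials and logarithms. The matrices $Ce^{At_i}$ and the numbers $\rho_B,\rho_C$ are part of the input. The set $\Omega$ is accessed only through local evaluations.

## 3 Optimality Conditions and the Shooting Equation

Let $E_i:=\sqrt{w_i/\lambda}\,Ce^{At_i}$ and $\tilde y_i:=\sqrt{w_i/\lambda}\,y_i$. We describe a trajectory by the vectors
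$$\xi_i:=e^{-At_i}x(t_i)=x_0+\int_0^{t_i}b(t)u(t)\,dt .$$
With any $\xi=(\xi_1,\dots,\xi_n)\in(\mathbb R^\ell)^n$ we associate
$$\eta_j:=\xi_{j+1}-\xi_j,\qquad v_0:=0,\qquad v_i:=v_{i-1}+E_i^T(E_i\xi_i-\tilde y_i), \tag{4}$$
and the admissible control
$$u_\xi(t):=\Pi(b(t)^Tv_j),\qquad t\in[t_j,t_{j+1}),\quad j=0,\dots,n-1. \tag{5}$$
From now on $i$ ranges over $1,\dots,n$ and $j$ over $1,\dots,n-1$, unless stated otherwise. We call $\xi$ *balanced* if $v_n=0$.

In this notation, the optimality conditions [19, Theorem 3.2 and Corollary 3.1] state that the optimal $\xi^*$ is balanced, that $u_*=u_{\xi^*}$, and hence that
$$\eta_j^*=\nabla\varphi_j(v_j^*)\quad\text{for all }j. \tag{6}$$
If $\Delta$ denotes the difference between the quantities associated with two vectors $\xi$, summation by parts in (4) gives
$$\langle\Delta v_n,\Delta\xi_n\rangle=\sum_i\|E_i\Delta\xi_i\|^2+\sum_j\langle\Delta v_j,\Delta\eta_j\rangle. \tag{7}$$

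Given $z\in\mathbb R^\ell$, set $\xi_1=z+\nabla\varphi_0(0)$ and $\xi_{j+1}=\xi_j+\nabla\varphi_j(v_j)$. The shooting function of [19] is $H(z):=\lambda v_n$. It vanishes at $x_0^*$.

**Proposition 3.1.** *Under H.1, $H$ is a homeomorphism of $\mathbb R^\ell$, and there is a constant $K$, depending on the problem, such that*
$$K^{-1}\|z-z'\|\le\|H(z)-H(z')\|\le K\|z-z'\|\qquad\text{for all }z,z'. \tag{8}$$
*If $H$ is directionally differentiable at $z$, the same statements hold for $H'(z;\cdot)$.*

*Proof.* The upper bound holds because $H$ is a composition of Lipschitz maps. For the lower bound, compare the trajectories started at $z$ and $z'$, and put $\Gamma^2:=\sum_i\|E_i\Delta\xi_i\|^2+\|\Delta u\|_{L_2}^2$. Adding (3) to its counterpart with $s$ and $s'$ exchanged gives $\sum_j\langle\Delta v_j,\Delta\eta_j\rangle\ge\|\Delta u\|_{L_2}^2$. By (7),
$$\Gamma^2\le\|\Delta v_n\|\,\|\Delta\xi_n\| .$$
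Since $\Delta\xi_i=\Delta z+\int_0^{t_i}b\,\Delta u\,dt$, condition H.1 yields a constant $K_1$ with $\|\Delta z\|\le K_1\Gamma$ and $\|\Delta\xi_n\|\le K_1\Gamma$. Hence $\|\Delta z\|\le K_1^2\|\Delta v_n\|$, which proves (8).

A map of $\mathbb R^\ell$ into itself that satisfies (8) is injective and has closed range. The range is open by invariance of domain, so the map is onto. Finally, the maps $d\mapsto(H(z+sd)-H(z))/s$ satisfy (8), and so does their pointwise limit as $s\downarrow0$. □

Suppose that $\Pi$ is directionally differentiable, as it is for polyhedral $\Omega$. Then so is $H$ [19, Proposition 4.1]. Let $g:=\frac12\|H\|^2$, $\beta\in(0,1)$ and $\gamma\in(0,\frac12)$. The algorithm of [19] solves $H(z^k)+H'(z^k;d^k)=0$ and takes the largest $s_k\in\{1,\beta,\beta^2,\dots\}$ with
$$g(z^k+s_kd^k)\le(1-2\gamma s_k)\,g(z^k). \tag{9}$$
The next iterate is $z^k+s_kd^k$, perturbed slightly at certain degenerate points. We allow any perturbation, including none, for which $g(z^{k+1})\le(1-\gamma s_k)g(z^k)$.

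**Theorem 3.1.** *Assume H.1, and let $\Pi$ be directionally differentiable. For every $\lambda>0$ and every $z^0$, this iteration is well defined, and*
$$\|z^k-x_0^*\|\le K^2\exp\Big(-\frac\gamma2\,(s_0+\dots+s_{k-1})\Big)\|z^0-x_0^*\|.$$
*Thus $z^k\to x_0^*$ if $\sum_k s_k=\infty$, and the convergence is R-linear if $\liminf_k s_k>0$. The last condition holds automatically if $A$ is invertible and $\Omega$ is a product of closed intervals none of which has $0$ as an endpoint.*

*Proof.* By Proposition 3.1, $d^k$ exists and is unique. The line search terminates because $g'(z^k;d^k)=-2g(z^k)$. The estimate follows from (8) and the decrease of $g$.

Now let $A$ and $\Omega$ be as in the last assertion. Each component of $b(t)^Tv$ solves a homogeneous linear differential equation with constant coefficients whose characteristic roots are nonzero. It is therefore analytic and is not a nonzero constant. Hence it meets the endpoints of the intervals at finitely many times only. By dominated convergence, $\nabla\varphi_j$ is continuously differentiable, and so is $H$.

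By (8), the $z^k$ are bounded and $\|d^k\|\le K\|H(z^k)\|$. Uniform continuity of $H'$ on bounded sets gives $\bar s\in(0,1]$ such that $\|H(z^k+sd^k)\|\le(1-2\gamma s)\|H(z^k)\|$ for all $k$ and $0<s\le\bar s$. This implies (9), so $s_k\ge\beta\bar s$. □

In general the step sizes can be summable, and the iteration can fail (Example 6.1). We therefore change the method.

## 4 Computation of Shape Restricted Smoothing Splines via a Smoothing Newton's Method

Shooting enforces (6) and iterates on the equation $v_n=0$. We keep $v_n=0$ and iterate on a smoothed form of (6).

For a positive definite matrix $M$, write $\|v\|_M:=(v^TMv)^{1/2}$. The notation $M'=(1+O(\epsilon))M$ stands for two-sided bounds in the semidefinite order. Implied constants are absolute unless stated otherwise, and $\operatorname{sd}$ denotes standard deviation.

Fix $R>0$. For $\eta\in\mathbb R^\ell$ and $\tau\ge0$, define
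$$U_j(v):=\tau\big(\varphi_j(v)-\langle\eta,v\rangle\big),\qquad W_j(v):=U_j(v)+\frac{\|v\|^2}{2R^2}.$$
Let $a_j(\eta,\tau)$ and $\Sigma_j(\eta,\tau)$ be the mean and covariance of the probability density proportional to $e^{-W_j}$. We replace (6) by the smooth equations
$$a_j(\eta_j,\tau)=v_j \tag{10}$$
and let $\tau$ increase. The Jacobian of $a_j$ with respect to $\eta$ is $\tau\Sigma_j$.

We use four known facts about a random vector $V\in\mathbb R^\ell$ whose density is proportional to $e^{-W}$, with $W$ convex.

- **(F1)** $\operatorname{Var}W(V)\le\ell$ [10].
- **(F2)** If $W-\|\cdot\|^2/(2R^2)$ is convex, then $\operatorname{Var}F(V)\le R^2\,\mathbb E\|\nabla F(V)\|^2$ for continuously differentiable $F$ of finite variance [3].
- **(F3)** A real affine function $Y$ of $V$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb EY^4=O(1)$ [16, Section 5].
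- **(F4)** If $\|\mathbb EV\|\le1$ and $\frac12I\preceq\operatorname{Cov}V\preceq2I$, the density is at most $K_\ell e^{-\|v\|/K_\ell}$, where $K_\ell$ depends only on $\ell$. This follows by an affine change of variables from the case of mean $0$ and covariance $I$ in [13].

**Lemma 4.1.** *Fix $j$, $\eta$ and $\tau>0$, and omit the index $j$. Let $V$ have density proportional to $e^{-W}$.*

*(i) $\Sigma\preceq R^2I$ and $\operatorname{sd}U(V)\le2\sqrt\ell+\|a\|/R$.*

*(ii) If $\|v-a\|_{\Sigma^{-1}}\le\frac1{10}$, then $W(v)\le\min W+4\ell$.*

*(iii) Let $a',\Sigma'$ be the moments at $(\eta',\tau')$, and put*
$$\vartheta_1:=\tau\|\eta'-\eta\|_\Sigma,\qquad \vartheta_2:=\big(2\sqrt\ell+\|a\|/R\big)\,|\ln(\tau'/\tau)| .$$
*If $\vartheta_1+\vartheta_2$ is less than a suitable absolute constant, then*
$$\Sigma'=(1+O(\vartheta_1+\vartheta_2))\Sigma,\qquad \|a'-a-\tau\Sigma(\eta'-\eta)\|_{\Sigma^{-1}}=O(\vartheta_1^2+\vartheta_2).$$

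*Proof.* (i) Applying (F2) to linear functions gives $\Sigma\preceq R^2I$. Applying it to $\|v\|^2/(2R^2)$ bounds the standard deviation of this function by $(\mathbb E\|V\|^2)^{1/2}/R\le\sqrt\ell+\|a\|/R$. Now use (F1) and the triangle inequality.

(ii) Let $v^\circ$ minimize $W$. Convexity and integration by parts give
$$\mathbb EW(V)-W(v^\circ)\le\mathbb E\langle\nabla W(V),V-v^\circ\rangle=\ell .$$
By Markov's inequality, the closed convex set $\{W\le\min W+4\ell\}$ has probability at least $\frac34$. If $v$ were outside this set, some half-space with $v$ on its boundary would have probability at most $\frac14$. By (F3), every such half-space has probability at least $\frac1e-\frac1{10}>\frac14$.

(iii) Consider a family of these densities with parameter $s$, and let $Y_s:=-\partial_sW_s(V)$. Differentiation under the integral gives
$$\dot a_s=\operatorname{Cov}(V,Y_s),\qquad q^T\dot\Sigma_sq=\operatorname{Cov}\big(\langle q,V-a_s\rangle^2,Y_s\big)\quad(q\in\mathbb R^\ell).$$
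By the Cauchy–Schwarz inequality and (F3), for any square integrable $Y$,
$$\|\operatorname{Cov}(V,Y)\|_{\Sigma_s^{-1}}\le\operatorname{sd}Y,\qquad |q^T\dot\Sigma_sq|\le O(\operatorname{sd}Y_s)\,q^T\Sigma_sq. \tag{11}$$
Take $\eta_s=\eta+s(\eta'-\eta)$ and $\tau_s=\tau(\tau'/\tau)^s$ for $s\in[0,1]$. Then $\tau_s=(1+O(\vartheta_2))\tau$ and
$$Y_s=\tau_s\langle\eta'-\eta,V\rangle-\ln(\tau'/\tau)\,U_s(V).$$
As long as $\Sigma_s\preceq2\Sigma$ and $\|a_s-a\|_{\Sigma^{-1}}\le1$, part (i) shows that these two terms have standard deviations $O(\vartheta_1)$ and $O(\vartheta_2)$. Hence (11) gives $\Sigma_s=(1+O(\vartheta_1+\vartheta_2))\Sigma$. The first term contributes $\tau_s\Sigma_s(\eta'-\eta)$ to $\dot a_s$, so
$$\|\dot a_s-\tau\Sigma(\eta'-\eta)\|_{\Sigma^{-1}}=O\big((\vartheta_1+\vartheta_2)\vartheta_1+\vartheta_2\big).$$
For small $\vartheta_1+\vartheta_2$, these estimates keep both provisional bounds strict, so they hold on all of $[0,1]$. Integration completes the proof. □

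The algorithm needs the moments only to modest accuracy. We call $(\bar a,\bar\Sigma)$ an *$\omega$-approximation* of $(a,\Sigma)$ if
$$\|\bar a-a\|_{\Sigma^{-1}}\le\omega,\qquad(1-\omega)\Sigma\preceq\bar\Sigma\preceq(1+\omega)\Sigma .$$

**Lemma 4.2.** *Let $0<\omega\le\frac12$. Suppose that $a^\circ$ and $\Sigma^\circ$ are known, with $\|a_j-a^\circ\|_{(\Sigma^\circ)^{-1}}\le1$ and $\frac12\Sigma^\circ\preceq\Sigma_j\preceq2\Sigma^\circ$. Then an $\omega$-approximation of $(a_j,\Sigma_j)$ can be computed with $O((\omega^{-1}\ln\omega^{-1})^\ell)$ local evaluations and operations. The constant depends only on $\ell$.*

*Proof.* In this proof constants depend on $\ell$. After an affine change of variables, $a^\circ=0$ and $\Sigma^\circ=I$, so the density $P$ satisfies (F4). Let $q$ be a monomial of degree at most two, and let $0<\mu\le\frac12$.

If $S$ is a convex subset of the ball of radius $r$ about $0$, the cells of the grid $\mu\mathbb Z^\ell$ that meet $\partial S$ have total volume $O(\mu(1+r)^{\ell-1})$. On each cell inside $S$, the oscillation of $q$ is $O(\mu(1+r))$. Therefore
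$$\Big|\mu^\ell\sum_{v\in S\cap\mu\mathbb Z^\ell}q(v)-\int_Sq\Big|=O\big(\mu(1+r)^{\ell+1}\big).$$
Apply this to $S=\{P>s\}$, with $r=K_\ell\ln(K_\ell/s)$, and integrate over $s\in(0,K_\ell)$. The grid sum of $qP$ then differs from $\int qP$ by $O(\mu)$. By (F4), restricting the sum to a ball of radius $O(\ln\mu^{-1})$ adds an error $O(\mu)$.

Give the remaining grid points probabilities proportional to $e^{-W_j}$. The mean and covariance of this discrete distribution are within $O(\mu)$ of those of $P$. It suffices to take $\mu$ equal to a small multiple of $\omega$. □

We now fix the parameters. Let $u^0$ be any admissible control. Let $\xi^0$ describe the trajectory generated by $u^0$ and $x_0(u^0)$, and let $J_0$ be its cost. The normal equations for $x_0(u^0)$ say that $\xi^0$ is balanced. We regard $\xi^0$ and $J_0$ as given; for $u^0\equiv\Pi(0)$, or any control of the form (5), they take $n$ local evaluations. We may assume $J_0>0$, since otherwise $u^0$ is optimal. With a small absolute constant $\sigma>0$, chosen in Section 5, set
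$$h:=\frac{\sigma}{\ln(4n)},\quad \omega:=\sigma h,\quad \delta:=\frac{\sigma^2h}{\sqrt{\ell n}},\quad R:=\frac{2\rho_C\sqrt{J_0}}{\sigma\lambda},\quad \tau_0:=\frac{\sigma^3\omega\lambda}{\sqrt\ell\,\kappa J_0}. \tag{12}$$

The state of interval $j$ is the triple $X_j:=(\eta_j,v_j,\ln\tau)$. Each interval keeps a *record*. It consists of a present or past state $\bar X_j=(\bar\eta_j,\bar v_j,\ln\bar\tau_j)$ and an $\omega$-approximation $(\bar a_j,\bar\Sigma_j)$ of the moments at $(\bar\eta_j,\bar\tau_j)$. The record determines
$$\bar r_j:=\bar a_j-\bar v_j,\qquad S_j:=\bar\tau_j\bar\Sigma_j,\qquad \bar\pi_j:=\exp\big(\|\bar r_j\|_{\bar\Sigma_j^{-1}}/h\big),\qquad \chi_j:=\sqrt\ell+\|\bar v_j\|/R,$$
and the norm
$$\|(\eta,v,s)\|_j^2:=\bar\tau_j^2\|\eta\|_{\bar\Sigma_j}^2+\|v\|_{\bar\Sigma_j^{-1}}^2+\chi_j^2s^2 .$$
To *refresh* a record is to recompute it at the present state by Lemma 4.2, using the old $(\bar a_j,\bar\Sigma_j)$ as $(a^\circ,\Sigma^\circ)$.

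The Newton equation for (10), formed from the records and damped by a factor $\alpha_j$ on interval $j$, is
$$\Delta v_j-S_j\Delta\eta_j=\alpha_j\bar r_j,\qquad \Delta v_i-\Delta v_{i-1}=E_i^TE_i\Delta\xi_i,\qquad \Delta v_0=\Delta v_n=0, \tag{13}$$
where $\Delta\eta_j=\Delta\xi_{j+1}-\Delta\xi_j$.

**Lemma 4.3.** *Under H.1, the system (13) has a unique solution, and*
$$\sum_j\Big(\|\Delta\eta_j\|_{S_j}^2+\|\Delta v_j\|_{S_j^{-1}}^2\Big)+2\sum_i\|E_i\Delta\xi_i\|^2=\sum_j\alpha_j^2\|\bar r_j\|_{S_j^{-1}}^2. \tag{14}$$

*Proof.* Take the squared $S_j^{-1}$-norm of the first equation, sum over $j$, and use (7). This gives (14). If the right side vanishes, all $\Delta\xi_i$ are equal and lie in the kernel of every $E_i$, so they vanish by H.1. The system is square and hence uniquely solvable. □

---

**Algorithm 1** Smoothing Newton's Method with Delayed Updates

Initialize $\xi=\xi^0$ and $\tau=\tau_0$. Set $\bar X_j=X_j$, $\bar a_j=0$ and $\bar\Sigma_j=R^2I$ for all $j$.

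**repeat**

1. Solve (13) with $\alpha_j=h\bar\pi_j/\|\bar\pi\|$, where $\|\bar\pi\|^2=\sum_j\bar\pi_j^2$.
2. Set $\xi\leftarrow\xi+\Delta\xi$ and $\tau\leftarrow e^\delta\tau$.
3. Refresh some of the records, each at most once, so that $\|X_j-\bar X_j\|_j\le2\omega$ for all $j$.

**until** $\tau\ge10\ell n\lambda\kappa/(\varepsilon^2J_0)$

**return** $u_\xi$, represented by $v_1,\dots,v_{n-1}$, and $x_0(u_\xi)$.

---

There is no line search, and all iterates are balanced. Proposition 5.2 specifies which records to refresh and shows how to perform an iteration without visiting every interval.

## 5 Convergence and Complexity Analysis of the Smoothing Newton's Method

At a point $(\xi,\tau)$, let $a_j,\Sigma_j$ be the exact moments at $(\eta_j,\tau)$, and define
$$r_j:=a_j-v_j,\qquad e_j:=\|r_j\|_{\Sigma_j^{-1}} .$$
Until $\sigma$ is fixed, implied constants do not depend on it. By (4) and the Cauchy–Schwarz inequality,
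$$\|v_j^0\|,\ \|v_j^*\|\ \le\ \rho_C\sqrt{J_0}/\lambda=\sigma R/2. \tag{15}$$
We first show that it suffices to keep every $e_j$ below a constant.

**Lemma 5.1.** *If $\xi$ is balanced and $e_j\le\frac1{10}$ for all $j$, then*
$$\tau\|u_\xi-u_*\|_{L_2}^2+\sum_j\frac{\|v_j\|^2}{R^2}\le10\ell n .$$

*Proof.* By Lemma 4.1(ii), (3) and (6),
$$4\ell\ge W_j(v_j)-W_j(v_j^*)\ge\tau\langle\eta_j^*-\eta_j,v_j-v_j^*\rangle+\frac\tau2\int_{t_j}^{t_{j+1}}\|u_\xi-u_*\|^2dt+\frac{\|v_j\|^2-\|v_j^*\|^2}{2R^2}.$$
Sum over $j$. Since $\xi$ and $\xi^*$ are balanced, (7) shows that the inner products have a nonnegative sum. The two controls agree on $[0,t_1)$, and $\|v_j^*\|\le R$ by (15). The claim follows. □

**Lemma 5.2.** *If $\sigma$ is small enough, then $(0,R^2I)$ is an $\omega$-approximation of the moments at $(\eta_j^0,\tau_0)$, and initially $e_j\le\sigma$ for all $j$.*

*Proof.* At $\tau=0$ the moments are exactly $(0,R^2I)$. Let $\tau$ increase from $0$ to $\tau_0$, and apply (11) with $Y=\langle\eta_j^0,V\rangle-\varphi_j(V)$. Since $\|\Pi(0)\|\le\|u^0\|_{L_2}\le\sqrt{J_0/\lambda}$, we have $\|\nabla\varphi_j(0)-\eta_j^0\|\le2\rho_B\sqrt{J_0/\lambda}$. As long as $\|a_j\|\le R$, (F2) gives
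$$\operatorname{sd}Y\le R\Big(2\rho_B\sqrt{J_0/\lambda}+2\sqrt\ell\,\rho_B^2R\Big)\le\frac{12\sqrt\ell\,\kappa J_0}{\sigma^2\lambda}=\frac{12\sigma\omega}{\tau_0}.$$
Hence $\|a_j\|\le12\sigma\omega R<R$ and $\Sigma_j=(1+O(\sigma\omega))R^2I$ on all of $[0,\tau_0]$. Both claims follow, the second with the help of (15). □

The next result shows that the damping factors keep all residuals small, although they are computed from outdated records.

**Proposition 5.1.** *There is an absolute constant $\sigma\in(0,\frac1{20}]$ for which Algorithm 1 is well defined, every iterate satisfies $\max_je_j\le2\sigma$, and every step satisfies*
$$\sum_j\|(\Delta\eta_j,\Delta v_j,\delta)\|_j^2\le h^2. \tag{16}$$

*Proof.* Let $\pi_j:=\exp(e_j/h)$ and $\Psi:=\sum_j\pi_j$. Note that $\exp(\sigma/h)=4n$. We prove by induction that $\Psi\le16n^2$, which implies $\max_je_j\le2\sigma$. Initially $\Psi\le4n^2$ by Lemma 5.2. Assume the bound for the present iterate and all earlier ones. A superscript $+$ refers to the next iterate.

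*Accuracy of the records.* Each $\bar X_j$ belongs to an iterate at which $e_j\le2\sigma$. By Lemma 4.1(i), the exact mean at that iterate lies within distance $R$ of $\bar v_j$. Since $\|X_j-\bar X_j\|_j\le2\omega$, Lemma 4.1(iii) applies between $\bar X_j$ and $X_j$ with $\vartheta_1,\vartheta_2=O(\omega)$. It follows that
$$\bar\Sigma_j=(1+O(\omega))\Sigma_j,\qquad\bar\tau_j=(1+O(\omega))\tau,\qquad \|\bar a_j-a_j\|_{\Sigma_j^{-1}}+\|\bar v_j-v_j\|_{\Sigma_j^{-1}}=O(\omega). \tag{17}$$
In particular, $\|\bar r_j\|_{\bar\Sigma_j^{-1}}=e_j+O(\omega)$. As $\omega/h=\sigma$, we get $\bar\pi_j=(1+O(\sigma))\pi_j$. Thus, for small $\sigma$,
$$\alpha_j\ge\frac{h\pi_j}{2\|\pi\|},\qquad\|\alpha\|=h. \tag{18}$$

*Size of the step.* Let $d_j:=\|(\Delta\eta_j,\Delta v_j,0)\|_j$. By (14),
$$\sum_j\frac{d_j^2}{\bar\tau_j}\le\sum_j\frac{\alpha_j^2\|\bar r_j\|^2_{\bar\Sigma_j^{-1}}}{\bar\tau_j}.$$
Lemma 5.1 and (17) give $\sum_j\chi_j^2=O(\ell n)$. Consequently,
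$$\|d\|=O(\sigma h),\qquad\delta\|\chi\|=O(\sigma^2h), \tag{19}$$
which implies (16) for small $\sigma$.

Apply Lemma 4.1(iii) to the step, with $\vartheta_1=O(d_j)$ and $\vartheta_2=O(\delta\chi_j)$. We obtain
$$\Sigma_j^+=(1+O(d_j+\delta\chi_j))\Sigma_j,\qquad\|a_j^+-a_j-\tau\Sigma_j\Delta\eta_j\|_{\Sigma_j^{-1}}=O(d_j^2+\delta\chi_j). \tag{20}$$
Together with (17), this shows that every old record meets the hypothesis of Lemma 4.2 at the new point. Hence step 3 can be carried out.

*Change of the residuals.* By (13),
$$r_j^+=(1-\alpha_j)r_j+\alpha_j(r_j-\bar r_j)+(a_j^+-a_j-\tau\Sigma_j\Delta\eta_j)+(\tau\Sigma_j-S_j)\Delta\eta_j .$$
Therefore, by (17) and (20),
$$\|r_j^+\|_{\Sigma_j^{-1}}\le(1-\alpha_j)e_j+O(\omega\alpha_j+d_j^2+\delta\chi_j+\omega d_j).$$
The right side is $O(\sigma)$, so replacing $\Sigma_j$ by $\Sigma_j^+$ in the norm adds $O(\sigma(d_j+\delta\chi_j))$. Since $\omega\le\sigma^2$ and $d_j\le\sigma$, we conclude from (19) that
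$$e_j^+\le(1-\alpha_j)e_j+q_j,\qquad 0\le q_j=O(\sigma^2\alpha_j+\sigma d_j+\delta\chi_j),\qquad\|q\|=O(\sigma^2h).$$

*Change of the potential.* Let $\nu_j:=(q_j-\alpha_je_j)/h$. Then $\|\nu\|=O(\sigma)$, so $\|\nu\|\le\frac12$ for small $\sigma$. We have $\Psi^+\le\sum_j\pi_j\exp(\nu_j)\le2\Psi$. This completes the induction if $\Psi\le8n^2$.

Suppose that $\Psi>8n^2$. Then $\|\pi\|^2\ge\Psi^2/n>64n^3$. The indices with $e_j<\sigma$ contribute at most $16n^3$ to $\|\pi\|^2$, so $\sum_j\pi_j^2e_j\ge\frac34\sigma\|\pi\|^2$. Using $\exp(\nu_j)\le1+\nu_j+\nu_j^2$ and (18), we find
$$\Psi^+-\Psi\le-\frac{\sum_j\pi_j^2e_j}{2\|\pi\|}+\|\pi\|\Big(\frac{\|q\|}h+\|\nu\|^2\Big)\le\Big(-\frac{3\sigma}8+O(\sigma^2)\Big)\|\pi\| .$$
The right side is negative for a sufficiently small absolute $\sigma$. □

We fix this $\sigma$ from now on. Solving (13) explicitly in each iteration would cost order $n$ operations per iteration, and order $n^{3/2}$ in total up to logarithms. The bound (16) allows most of this work to be avoided.

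**Proposition 5.2.** *Given the initial states and the matrices $E_i^TE_i$, the first $T$ iterations of Algorithm 1 can be performed with $O(\sqrt n\,T)$ refreshes and $O(\ell^3(n+\sqrt n\,T\ln n))$ further operations, including the recovery of all $v_j$ at the end.*

*Proof.* Arrange the intervals $1,\dots,n-1$, in order, as the leaves of a binary tree of height at most $D:=\lceil\log_2n\rceil$. A node $I$ represents consecutive intervals $i\le j<i'$.

*Data stored at a node.* An *input* to $I$ is a vector $Z=(\Delta\xi_i,\Delta\xi_{i'},c,s)\in\mathbb R^{2\ell+2}$. Given $Z$, minimize
$$Q_I:=\sum_{i\le j<i'}\Big(\tfrac12\|\Delta\eta_j\|_{S_j}^2+c\,\bar\pi_j\langle\bar r_j,\Delta\eta_j\rangle\Big)+\tfrac12\sum_{i<j<i'}\|E_j\Delta\xi_j\|^2$$
over the interior values $\Delta\xi_j$, $i<j<i'$. Since $S_j\succ0$, the minimizer is unique and linear in $Z$. Put $\Delta v_j:=S_j\Delta\eta_j+c\,\bar\pi_j\bar r_j$. We call the triples $(\Delta\eta_j,\Delta v_j,s)$, $i\le j<i'$, the *extension* of $Z$.

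The node stores the following data:

- the minimum of $Q_I$, as a quadratic form in $Z$;
- the quadratic form $\|Z\|_I^2:=\sum_{i\le j<i'}\|(\Delta\eta_j,\Delta v_j,s)\|_j^2$;
- the sum of $\bar\pi_j^2$ over its intervals;
- if $I$ has children $I'$ and $I''$, the linear maps $Z\mapsto Z',Z''$ giving the inputs whose extensions are the two parts of the extension of $Z$.

These data are obtained from those of the children in $O(\ell^3)$ operations, by minimizing over the value at the shared design point. By definition,
$$\|Z\|_I^2=\|Z'\|_{I'}^2+\|Z''\|_{I''}^2. \tag{21}$$

At the root, take $c=h/\|\bar\pi\|$ and $s=\delta$. Choose the end values to minimize the stored form plus $\frac12\|E_1\Delta\xi_1\|^2+\frac12\|E_n\Delta\xi_n\|^2$. The stationarity conditions of the full minimization are exactly (13). Thus the Newton step is the extension of a root input that can be found in $O(\ell^3)$ operations.

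*Delayed updates.* Each node also holds a *pending input* $Z_I$, initially zero. We maintain the following invariant: $X_j-\bar X_j$ is the sum, over all nodes $I$ containing $j$, of the $j$th triple in the extension of $Z_I$. Three operations preserve it.

(a) To take a Newton step, add its root input to the pending input of the root.

(b) To *push* an internal node $I$, add $Z_I'$ and $Z_I''$ to the pending inputs of its children, and reset $Z_I$ to zero.

(c) To refresh a leaf $j$, first push all its ancestors, starting at the root. The state $X_j$ can then be read at the leaf. Compute the new record, reset the pending input of the leaf to zero, and recompute the data on the path to the root. Only nodes whose pending inputs have just been reset have their data changed.

After each Newton step, we repeatedly push any internal node with $\|Z_I\|_I>\omega/D$ and refresh any leaf with $\|Z_I\|_I>\omega$. Only a node that has received an input needs to be tested, so a queue of such nodes suffices. Once a leaf is refreshed, its pending input and those of its ancestors remain zero until the next Newton step. Hence it is refreshed at most once per iteration. When the process ends, the invariant gives $\|X_j-\bar X_j\|_j\le\omega+D\cdot\omega/D=2\omega$, as step 3 requires.

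*Counting.* Let $F_r$ be the sum of the norms of all inputs received by nodes of depth $r$, each measured when it is received. By (16), $F_0\le hT$.

The norm of a node changes only immediately after a reset. At a push or refresh, $\|Z_I\|_I$ is therefore at most the sum of the norms received since the previous reset. By (21), a push passes on inputs whose norms add up to at most $\sqrt2\,\|Z_I\|_I$. This also applies to the pushes made in (c). Hence $F_{r+1}\le\sqrt2F_r$, and
$$F:=\sum_{r\le D}F_r=O(\sqrt n\,hT).$$
There are at most $F/\omega$ refreshes and at most $DF/\omega$ pushes caused by the threshold. In particular, the process after each step ends. Each refresh causes $O(D)$ further pushes and recomputations. Since $h/\omega=1/\sigma$ is an absolute constant, the stated counts follow. Building the tree, and pushing all nodes at the end, takes $O(\ell^3n)$ operations. □

We can now prove the main result.

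**Theorem 5.1.** *Assume H.1. Let $\Omega$ be any nonempty closed convex set, let $\lambda>0$, and let $u^0$ be any admissible control with $J_0>0$.*

*(i) If Algorithm 1 is run without its stopping test, the admissible controls $u^k:=u_{\xi^k}$ obtained after $k\ge1$ iterations satisfy*
$$\mathcal E(u^k)^2\le10\,\sigma^{-5}\ell^{3/2}\,n\ln(4n)\,\kappa^2J_0\,\exp\Big(-\frac{\sigma^3k}{\sqrt{\ell n}\,\ln(4n)}\Big). \tag{22}$$
*In particular, $u^k\to u_*$ in $L_2$, $f_{u^k}\to f_*$ uniformly, and $x_0(u^k)$ converges to the unique solution of $H(z)=0$, all R-linearly.*

*(ii) Let $0<\varepsilon<1$ and $L:=\ln(\ell n\kappa/\varepsilon)$. Implemented as in Proposition 5.2, Algorithm 1 returns an admissible $u$ with $\mathcal E(u)\le\varepsilon\sqrt{J_0}$. It uses $O(\sqrt\ell\,nL\ln n)$ refreshes, $O(n)$ further local evaluations, and $O(np\ell^2+\ell^{7/2}nL\ln^2n)$ further operations.*

*(iii) In the model of Remark 2.1, the total number of local evaluations and operations is*
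$$O\big(n(\ln n)^{\ell+2}\ln(n\kappa/\varepsilon)\big),$$
*with a constant depending only on $\ell$ and $p$.*

*Proof.* (i) By Proposition 5.1, Lemma 5.1 applies to every iterate. With (2), it gives
$$\mathcal E(u^k)^2\le\frac{10\ell n\lambda\kappa}{\tau_k},\qquad\tau_k=\tau_0e^{\delta k}. \tag{23}$$
Substituting (12) yields (22). The remaining claims follow because $x_0(u)$ and $f_u$ are continuous affine functions of $u\in L_2$.

(ii) By (23), the stopping test guarantees the stated accuracy. The test is met after $T=O(L/\delta)=O(\sqrt{\ell n}\,L\ln n)$ iterations. Now apply Proposition 5.2. Forming the matrices $E_i^TE_i$ and the initial $v_i$ takes $O(np\ell^2)$ operations. Computing $x_0(u)$ requires the $n$ vectors $\nabla\varphi_j(v_j)$, $0\le j<n$, and one least squares problem in $\ell$ unknowns.

(iii) Since $1/\omega=O(\ln n)$, Lemma 4.2 bounds the cost of a refresh by $O((\ln n)^{\ell+1})$ for fixed $\ell$. Combine this with (ii). □

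**Remark 5.1.** The bound in (iii) does not depend on $\Omega$, the data, the weights, the spacing of the design points, or how close H.1 is to failing. The exponential dependence on $\ell$ comes only from the quadrature in Lemma 4.2. The theorem concerns the global cost in exact arithmetic. It makes no claim about rounding errors or locally superlinear convergence, and the constants have not been optimized.

## 6 An Example

The following example satisfies every assumption of [19, Theorem 5.2] except the one on the step sizes.

**Example 6.1.** Let $\ell=2$, $A=0$, $B=(1,0)^T$ and $\Omega=[0,\infty)$. Let $n=2$, $t_1=w_1=w_2=\frac12$ and $\lambda=\frac{25}4$. Let $C$ consist of $50$ copies of
$$\begin{bmatrix}1&-4\\0&1\end{bmatrix}$$
stacked vertically. Then $(C,A)$ is observable and H.1 holds. In the notation of [19], we may take $\mu=\nu=\rho_t=\rho_2=1$ and $\rho_1=5$. The threshold $\mu^2\rho_1^2\rho_2\rho_t/(4\nu)$ required there is therefore met.

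Define
$$\theta_k:=\prod_{i=1}^k(1-4^{-i}),\qquad\theta:=\lim_{k\to\infty}\theta_k>0 .$$
Take $y_1=0$, and choose $y_2$ with $\frac12C^Ty_2=(\theta,0)^T$. In the variable $\zeta=C^TCz$ we have $v_1=\frac2{25}\zeta$, and the shooting function is
$$H=\zeta-\begin{pmatrix}\theta\\0\end{pmatrix}+\begin{pmatrix}1\\-4\end{pmatrix}\max(\zeta_1,0).$$
Run the algorithm of [19] with $\beta=\frac14$ and any $\gamma\in(0,\frac12)$, starting from $\zeta^0=(\theta-1,-1)^T$. We claim that
$$\zeta^k=(\theta,0)^T-\theta_k(1,1)^T\qquad\text{for all }k .$$

At such a point $\zeta_1^k<0$, so the point is non-degenerate and is not perturbed. The residual is $-\theta_k(1,1)^T$, and the Newton direction in the variable $\zeta$ is $\theta_k(1,1)^T$. This direction reaches the line $\zeta_1=0$ at the step size
$$\bar s=1-\theta/\theta_k,\qquad\text{where}\quad4^{-k-1}<\bar s\le4^{-k}/3 .$$
For a trial step $s\ge4^{-k}$, the two components of $-H$ add up to $\theta_k(2+s-3\bar s)\ge2\theta_k$. The merit function does not decrease, and the step is rejected. The step $s=4^{-k-1}$ multiplies $H$ by $1-s$ and satisfies (9). This proves the claim.

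The iterates therefore converge to a point at which $H=-\theta(1,1)^T\ne0$. Algorithm 1 of the present paper converges on the same problem by Theorem 5.1.

## 7 Conclusion

The convergence theorem of Shen and Lebair remains true for all penalty parameters and all designs satisfying the rank condition, but it fails without its step size assumption. A Newton's method for the smoothed optimality system, with a separate damping factor on each interval, converges under the rank condition for every nonempty closed convex control constraint. For fixed state and output dimensions, its cost in local evaluations and exact operations is nearly linear in the sample size and logarithmic in $1/\lambda$ and $1/\varepsilon$. Its behavior in floating point arithmetic, and its extension to state constraints, remain to be studied.
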